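# DUAL FEASIBLE BASES OF MULTIVARIATE DISCRETE MOMENT PROBLEMS: CLASSIFICATION OF THE MARKOV–KREIN CASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate discrete moment problem (MDMP) asks for bounds on $E[f(X)]$, where $X$ lives on a finite product grid and the moments with exponents in a downward closed set $H$ are given. In one variable, one distribution is extremal for all functions that are convex of the appropriate order. We determine exactly when this remains true in several variables, assuming that the signs of the divided differences of $f$ are prescribed at the minimal exponents outside $H$. The classification covers every dimension, grid, such set $H$, and choice of signs. After an elementary reduction, four nontrivial cases remain. Three correspond to the Chebyshev–Markov, comonotone, and left-curtain distributions. The fourth appears to be new: given both marginals and both regression functions of a pair, one distribution maximizes $E[f]$ for all $f$ with nonnegative divided differences of order $(2,2)$. It is found by iterating an explicit contraction. When these differences are positive, the dual feasible bases are the floorplans with one wall on each grid line. In all four cases we obtain a dual method whose pivots do not depend on $f$. For the total-order and star-shaped moment sets of order at least two, in at least two variables, no assumption on the signs of divided differences makes the dual feasible bases independent of $f$.

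**Key words.** discrete moment problem, dual feasible basis, higher order convexity, extremal coupling, floorplan, probability bounds

**AMS subject classifications.** 90C05, 60E15, 62H99, 65D05

## 1. Introduction.

### 1.1. Moment problems with a common extremal distribution.

Suppose that the first $m$ moments of a random variable on a compact interval are known. A theorem going back to Chebyshev and Markov says that one distribution minimizes $E[f(X)]$ for all $f$ with $f^{(m+1)}\ge0$. Markov also treated measures subject to an upper bound (the $L$-problem). Both theories are presented by Krein and Nudelman [15]. For a finite support, Prékopa [21] described all dual feasible bases of the corresponding linear program when the divided differences of order $m+1$ are positive. His list does not depend on $f$, and it yields a dual method in which the entering column is read off from the subscripts.

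Two theorems of this kind are well known in several variables. If the marginals are given, the comonotone distribution is extremal for all submodular functions; see Tchen [24] and, for the connection with moment problems, Hou and Prékopa [12]. If two marginals and the condition $E[Y\mid X]=X$ are given, the left-curtain coupling of Beiglböck and Juillet [3] is extremal for the functions with $f_{xyy}$ of one sign; see also Henry-Labordère and Touzi [11]. We ask which other theorems of this kind exist.

### 1.2. The multivariate discrete moment problem.

Let $Z_j=\{z_{j0}<\dots<z_{jn_j}\}$, $Z=Z_1\times\dots\times Z_s$, and $n=(n_1,\dots,n_s)$. Write $[0,\gamma]$ for the set of integer vectors between $0$ and $\gamma$, and $e_j$ for the $j$th unit vector. Throughout, $H\subset[0,n]$ is nonempty and downward closed. The MDMP of Prékopa [22] is the following problem in the unknown distribution $p$:

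$$
\min \sum_{z\in Z}f(z)p(z)\quad\text{subject to}\quad\sum_{z\in Z}z^\alpha p(z)=\mu_\alpha\ \ (\alpha\in H),\qquad p\ge0. \tag{1.1}
$$

Here $\mu_0=1$. Maximization is covered by changing the sign of $f$. Since $H$ is downward closed, binomial moments give an equivalent problem.

For $m\le m_j\le n_j$, Mádi-Nagy and Prékopa [19] studied

$$
H=\{\alpha:\alpha_1+\dots+\alpha_s\le m\}\cup\{ke_j:k\le m_j,\ 1\le j\le s\}, \tag{1.2}
$$

which is the total-order set when all $m_j=m$. Mádi-Nagy [18] introduced the star-shaped set

$$
H=\{ae_1+be_j:a+b\le m,\ 2\le j\le s\}\cup\{ke_j:k\le m_j,\ 1\le j\le s\}. \tag{1.3}
$$

Their Min Algorithms construct many dual feasible bases under sign conditions on divided differences. The obstacle identified in [18] is that no description of *all* dual feasible bases is available, so that Prékopa's dual method does not carry over.

The orders of the divided differences in the remainder formula of [18] are the minimal exponents outside $H$. We call these the *corners* of $H$, and we take their signs as the convexity assumption for an arbitrary $H$.

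Our main result, Theorem 2.3, lists all problems in which these signs determine the dual feasible bases. Apart from an elementary reduction and conditioning on further variables, the list consists of the three classical situations above and exactly one more. In that case the marginals of $X$ and $Y$ and the functions $E[Y\mid X]$ and $E[X\mid Y]$ are given, and the bases are dissections of a rectangle into rectangles. We extend the dual method to every case on the list. For (1.2) and (1.3) with $s,m\ge2$, we prove that even the signs of the divided differences of all orders do not determine the dual feasible bases (Corollary 4.7).

Sufficiency in the three classical cases is essentially known. To our knowledge, the fourth case and the completeness of the list are new. Several earlier works touch the fourth case.

- Stochastic orders generated by mixed differences were studied by Denuit, Lefèvre, and Mesfioui [8].
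- Bołbotowski [4] considers a different two-sided martingale constraint, involving an auxiliary third variable.
- Our coefficient matrix is a bipartite rigidity matrix [13]. Crespo Ruiz [5] uses such matrices to study multitriangulations, and Rote, Santos, and Streinu [23] realize pointed pseudo-triangulations as bases of a linear program built from rigidity.
- The combinatorics of floorplans is treated in [1].

Section 2 gives the definitions and states the classification. Section 3 describes the bases in the four cases, section 4 excludes all other cases, and section 5 contains two examples.

## 2. The MDMP and higher order convexity.

For functions $\nu,f$ on $Z$ put $\langle\nu,f\rangle=\sum_z\nu(z)f(z)$, and let $\mathbf 1_z$ be the unit mass at $z$. Let $P_H$ be the span of the functions $z^\alpha$, $\alpha\in H$. A *relation* is a function $\tau$ with $\langle\tau,P\rangle=0$ for all $P\in P_H$. A nonzero relation is a multiple of $p-q$, where $p$ and $q$ are distributions with disjoint supports and the same moments.

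A *basis* is a set $U\subset Z$ on which every function $f$ has a unique interpolant $L_Uf=\sum_{u\in U}f(u)\ell_u$ in $P_H$. It is *dual feasible* if $f\ge L_Uf$ on $Z$; see [18, section 2]. We use three facts from linear programming.

- A distribution supported in a dual feasible basis is optimal for its own moments.
- Every feasible problem has an optimal solution of this kind.
- A basis that equals the support of an optimal solution is dual feasible.

A *subgrid of shape $\alpha$* is a set $T=\prod T_j$ with $T_j\subset Z_j$ and $|T_j|=\alpha_j+1$. It is *consecutive* if each $T_j$ consists of consecutive points of $Z_j$. The divided difference of order $\alpha$ on $T$ is

$$
[T;f]=\langle d_T,f\rangle,\qquad d_T(z)=\prod_{j=1}^s\ \prod_{t\in T_j\setminus\{z_j\}}\frac1{z_j-t}\quad(z\in T),
$$

with $d_T=0$ outside $T$. The signs of $d_T$ alternate in every direction, and the sign at the largest point is positive. Moreover,

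$$
[T;z^\alpha]=1,\qquad [T;z^\nu]=0\ \text{ unless }\nu\ge\alpha. \tag{2.1}
$$

Every divided difference is a convex combination of those of the same order on consecutive subgrids. This follows by applying the univariate fact [20] in each variable.

**DEFINITION 2.1.** *Let $A$ be the set of minimal elements, or* corners, *of $[0,n]\setminus H$. A corner of the form $re_j$ is* pure. *Fix signs $\sigma_\alpha=\pm1$, $\alpha\in A$. A function $f$ is* $\sigma$-convex *if $\sigma_\alpha[T;f]\ge0$ for all $\alpha\in A$ and all subgrids $T$ of shape $\alpha$. It is* strictly $\sigma$-convex *if all these inequalities are strict.*

By (2.1), the *corner monomials* $\sigma_\alpha z^\alpha$ are $\sigma$-convex and their sum is strictly so. Hence the strictly $\sigma$-convex functions form an open set whose closure is the set of $\sigma$-convex functions.

**DEFINITION 2.2.** *The triple $(Z,H,\sigma)$ has the* Markov–Krein property *if, whenever (1.1) is feasible, one feasible distribution is optimal for all $\sigma$-convex $f$.*

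**THEOREM 2.1.** *The Markov–Krein property holds if and only if all strictly $\sigma$-convex functions have the same dual feasible bases. If it holds, no nonzero relation is supported in the zero set of a nonnegative strictly $\sigma$-convex function.*

*Proof.* Let $p^*$ be optimal for all $\sigma$-convex functions, and let $p$ be optimal for one strictly $\sigma$-convex $f$. The functional $\langle p-p^*,\cdot\rangle$ is nonnegative near $f$ and vanishes at $f$, so $p=p^*$.

Applying this to the uniform distribution on a basis that is dual feasible for $f$ shows that the basis is dual feasible for every $\sigma$-convex function. The last assertion also follows, because every distribution on the zero set of a nonnegative $f$ is optimal.

Conversely, if the dual feasible bases are common, a feasible distribution supported in one of them is optimal for all strictly $\sigma$-convex functions, and hence for their limits. $\square$

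Call a corner $re_j$ *removable* if $r=1$, or if $r=2$ and its sign is $-1$. To remove it, replace $Z_j$ by

- $\{z_{j0}\}$ if $r=1$ and the sign is $+1$;
- $\{z_{jn_j}\}$ if $r=1$ and the sign is $-1$;
- $\{z_{j0},z_{jn_j}\}$ if $r=2$.

Thus $n_j$ becomes $r-1$, while $H$ and the other corners are unchanged. For $r=2$ this is the Edmundson–Madansky device [17], [10].

**THEOREM 2.2.** *Removing a removable corner changes neither the validity of the Markov–Krein property nor the dual feasible bases of a strictly $\sigma$-convex function.*

*Proof.* Let $\Lambda$ be interpolation in the $j$th variable at the $r$ retained points. It is an averaging operator that fixes $P_H$, and $\Lambda f\le f$ for $\sigma$-convex $f$. Thus $\langle p',f\rangle=\langle p,\Lambda f\rangle$ defines a distribution $p'$ on the smaller grid which has the moments of $p$ and is at least as good for all $\sigma$-convex $f$.

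Every other corner has $\alpha_j<r$. Hence a $\sigma$-convex $g$ on the smaller grid has the $\sigma$-convex extension $\Lambda g$. These two observations give the first assertion.

If $f$ is strictly $\sigma$-convex and $P\in P_H$, then $f-P>\Lambda(f-P)$ outside the smaller grid. This gives the second. $\square$

A problem without removable corners is called *reduced*.

**THEOREM 2.3.** *A reduced triple $(Z,H,\sigma)$ has the Markov–Krein property if and only if $A=\emptyset$ or one of the following holds, where $i\ne j$.*

- **(M)** *$A=\{\alpha\}$, and $0<\alpha_l<n_l$ for at most one index $l$.*
- **(F)** *$A=\{e_i+e_j:i,j\in J\}$ for a set $J$ of at least two indices, and $\sigma_{e_i+e_j}=-\eta_i\eta_j$ for some signs $\eta_j$, $j\in J$.*
- **(C)** *$A=\{e_i+2e_j\}$, with either sign.*
- **(R)** *$A=\{2e_i+2e_j\}$, with sign $-1$.*

*If $|A|\ge2$ and (F) does not hold, then for some feasible moment vector even the corner monomials have no common minimizer.*

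Case (M) contains the univariate problem and the $L$-problem, (F) gives the comonotone distribution, and (C) gives the curtain couplings with an arbitrary regression function. Case (R) leads to rectangle dissections. If $A=\emptyset$, the moments determine the distribution.

## 3. All dual feasible bases in the four cases.

**DEFINITION 3.1.** *If $A=\{\alpha\}$, an* obstruction *is a set $\{z\in T:\sigma_\alpha d_T(z)>0\}$, where $T$ has shape $\alpha$. In case (F), an obstruction is a pair of points that agree outside $J$ and whose vectors $(\eta_jz_j)_{j\in J}$ are incomparable. A set is* free *if it contains no obstruction.*

The two definitions agree when both apply.

We begin with case (R) for $s=2$. Write the grid points as $(x_i,y_j)$. Here $n_1,n_2\ge2$ and $H=\{(a,b)\in[0,n]:\min(a,b)\le1\}$. Thus $P_H$ is spanned by the functions $g(x)$, $g(x)y$, $g(y)$, $g(y)x$, and the data are the two marginals and the two regression functions. An obstruction is a *cross* centered at some $(x,y)$:

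$$
\{(x',y),(x'',y),(x,y'),(x,y'')\},\qquad x'<x<x'',\quad y'<y<y''.
$$

For a feasible $p$ define

$$
K_p(x,y)=E_p[(X-x)_+(Y-y)_+],\qquad (x,y)\in Z.
$$

Its values on the boundary of the grid are determined by the data. Every function on $Z$ has an expansion

$$
f=P+\sum_{0<i<n_1}\ \sum_{0<j<n_2}c_{ij}(x-x_i)_+(y-y_j)_+,\qquad P\in P_H, \tag{3.1}
$$

so the data and $K_p$ determine $p$.

At an inner grid point put

$$
M_1K(x_i,y_j)=\frac{(x_{i+1}-x_i)K(x_{i-1},y_j)+(x_i-x_{i-1})K(x_{i+1},y_j)}{x_{i+1}-x_{i-1}},
$$

$$
a_1(x_i,y_j)=h_i\big(E[(Y-y_j)1_{\{X=x_i\}}]\big)_+,\qquad h_i=\frac{(x_{i+1}-x_i)(x_i-x_{i-1})}{x_{i+1}-x_{i-1}}.
$$

Define $M_2$ and $a_2$ by interchanging the variables. The functions $a_1,a_2$ depend only on the data. On functions with the prescribed boundary values, let $\Gamma$ keep those values and act at inner points by

$$
\Gamma K=\min\{M_1K-a_1,\ M_2K-a_2\}. \tag{3.2}
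$$

For $a_1=a_2=0$ this is the familiar iteration for separately convex envelopes; compare Aumann and Hart [2]. Related averaging along segments appears in Kenyon and Sheffield [14].

**LEMMA 3.1.** *The map $\Gamma$ has a unique fixed point $K^*$, to which its iterates converge geometrically. Every feasible $p$ satisfies $K_p\le K^*$, with equality everywhere if and only if its support is free.*

*Proof.* Let $w=(x-x_0)(x_{n_1}-x)+(y-y_0)(y_{n_2}-y)$. At inner points $w>0$ and

$$
M_1w=w-(x_{i+1}-x_i)(x_i-x_{i-1}),
$$

and similarly for $M_2$. Hence $M_1w,M_2w\le\lambda w$ there for some $\lambda<1$. If $|K-K'|\le tw$, then $|\Gamma K-\Gamma K'|\le\lambda tw$. So $\Gamma$ is a contraction in a weighted maximum norm. It is also monotone.

Direct computation gives

$$
(M_1K_p-K_p)(x_i,y_j)=h_iE_p[(Y-y_j)_+1_{\{X=x_i\}}]\ge a_1(x_i,y_j).
$$

The inequality is strict exactly when the support has points on both sides of $y_j$ in the column $x_i$. The same holds for rows. Thus $K_p\le\Gamma K_p$, with strict inequality exactly at the centers of the crosses contained in the support. Both remaining assertions follow. $\square$

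On the grid $\{0,\dots,n_1\}\times\{0,\dots,n_2\}$ one can take $\lambda=1-4/(n_1^2+n_2^2)$.

**LEMMA 3.2.** *In each of the cases (M), (F), (C), (R), if $\tau$ is a nonzero relation, then $\{\tau>0\}$ or $\{\tau<0\}$ contains an obstruction.*

*Proof.* The space $P_H$ is closed under multiplication by functions of the variables that occur in no corner. We may therefore fix these variables at values for which $\tau$ is not identically zero. If $A=\{\alpha\}$, then on every line in direction $j$ the function $\tau$ annihilates the polynomials of degree less than $\alpha_j$. On each such line it is zero or has at least $\alpha_j$ sign changes.

(M) Choose $l$ so that $\alpha_j=n_j$ for all remaining $j\ne l$. On lines in these directions $\tau$ is a multiple of $d_{Z_j}$. Hence $\tau=\vartheta\otimes d_W$, where $W=\prod_{j\ne l}Z_j$. Choose $\alpha_l+1$ points on which $\vartheta$ alternates in sign. On the resulting subgrid $T$, the signs of $\tau$ are those of $d_T$ or of $-d_T$.

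(F) Reflect variables so that all $\eta_j=1$. Free sets are then chains. A distribution on a chain is determined by its marginals, because its distribution function is the minimum of the marginal ones. So the two parts of $\tau$ cannot both be free.

(C) Let $\alpha=(1,2)$, and let $x'$ be the last column that meets the support of $\tau$. After changing the sign of $\tau$ if necessary, it has signs $+,-,+$ at points $y'<y<y''$ of this column. The row $y$ sums to zero, so $\tau(x,y)>0$ for some $x<x'$. The points $(x,y),(x',y'),(x',y'')$ form an obstruction for $\sigma_\alpha=1$. For $\sigma_\alpha=-1$ use the first column.

(R) Write $\tau$ as a multiple of $p-q$, with disjoint supports. If both are free, Lemma 3.1 gives $K_p=K_q$, and so $p=q$. $\square$

Consider the following procedure.

**Dual Algorithm.**

*Step 0.* Choose any maximal free set $U$.

*Step 1.* Solve the equations of (1.1) with $p=0$ outside $U$. If $p\ge0$, stop and return $p$.

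*Step 2.* Choose $u$ with $p(u)<0$. If no $z\notin U$ makes $(U\setminus\{u\})\cup\{z\}$ free, stop and report infeasibility. Otherwise exchange $u$ for such a $z$ and go to Step 1.

**THEOREM 3.3.** *In each of the cases (M), (F), (C), (R), the following hold.*

(a) *Each feasible moment vector has exactly one distribution with free support. This distribution is optimal for all $\sigma$-convex $f$.*

(b) *For strictly $\sigma$-convex $f$, the dual feasible bases are the maximal free sets. These are also the free sets with $|H|$ elements.*

(c) *The point $z$ in Step 2 is unique when it exists. The algorithm terminates, and it returns the distribution in (a) or correctly reports infeasibility.*

*Proof.* Let $f$ be strictly $\sigma$-convex. We use the exchange argument customary in optimal transport; see [3]. Every obstruction is the set $\{\tau>0\}$ of a relation with $\langle\tau,f\rangle>0$. For one corner take $\tau=\sigma_\alpha d_T$. In case (F), after reflection, take

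$$
\tau=\mathbf 1_z+\mathbf 1_{z'}-\mathbf 1_{z\wedge z'}-\mathbf 1_{z\vee z'};
$$

then $\langle\tau,f\rangle$ telescopes into a nonempty sum of negated mixed second differences. If the support of $p$ contains the obstruction, $p-\epsilon\tau$ is feasible and better for small $\epsilon>0$. So optimal distributions have free supports.

By Lemma 3.2, at most one feasible distribution has free support. It is therefore the unique optimum for every strictly $\sigma$-convex function, and (a) follows by continuity.

Now consider uniform distributions. The one on a dual feasible basis is optimal, so the basis is free. The one on a free set is the unique optimum for its moments, so the set lies in a dual feasible basis. This proves (b).

For (c), put $\tau_z=\mathbf 1_z-\sum_{v\in U}\ell_v(z)\mathbf 1_v$, which is a relation. If $z$ qualifies in Step 2, then $\ell_u(z)<0$, since otherwise both parts of $\tau_z$ would be free. If two points $z,z'$ qualified, the relation $\ell_u(z')\tau_z-\ell_u(z)\tau_{z'}$ would vanish at $u$ and have opposite signs at $z$ and $z'$. Again both parts would be free.

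If $\ell_u\ge0$ on $Z$, then $p(u)<0$ proves infeasibility. Otherwise the dual ratio test produces a dual feasible basis, which must be the one in Step 2. Thus the algorithm is the dual simplex method for $f$. The zero set of $f-L_Uf$ is the support of an optimal distribution, so it is free and equals $U$. Hence no pivot is degenerate, and the method terminates. $\square$

In case (R) the bases have a geometric description.

**DEFINITION 3.2.** *A* floorplan *of $Z_1\times Z_2$ consists of one nondegenerate segment, called a wall, on each grid line, subject to three conditions. The four outer walls are the sides of the rectangle spanned by the grid. No point is interior to two walls. Each endpoint of an inner wall is interior to a perpendicular wall. The endpoints of the walls are the* vertices.

**THEOREM 3.4.** *Let $n_1,n_2\ge2$, and consider the maximization of $E[f(X,Y)]$ on $Z_1\times Z_2$ with given, feasible marginals and regression functions. If all divided differences of $f$ of order $(2,2)$ are nonnegative, then, in the notation of (3.1), the maximum is*

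$$
E[P(X,Y)]+\sum_{i,j}c_{ij}K^*(x_i,y_j).
$$

*If they are all positive, the dual feasible bases are exactly the vertex sets of the floorplans.*

*Proof.* The formula follows from Lemma 3.1 and Theorem 3.3, applied to $-f$.

Let $U$ be free with $|U|=|H|=2(n_1+n_2)$. An affine function on a grid line, extended by zero, belongs to $P_H$. Since $U$ is a basis, each grid line contains at least two of its points. Take their convex hull as the wall. Freeness says that no point is interior to two walls.

The number of points of $U$ interior to a wall is therefore

$$
\big(|U|-2(n_1+1)\big)+\big(|U|-2(n_2+1)\big)=|U|-4.
$$

The endpoints of the top and bottom walls are interior to no wall, so they are the four exceptions. The same applies to the left and right walls. Hence the exceptions are the corners of the rectangle, and the walls form a floorplan with vertex set $U$.

Conversely, a floorplan has $4+2(n_1-1)+2(n_2-1)=|H|$ vertices. Each lies on the walls of its row and its column, so a cross of vertices would give a point interior to two walls. Apply Theorem 3.3(b). $\square$

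**COROLLARY 3.5.** *Let $\pi$ be a probability measure on a compact rectangle. Among the probability measures on the rectangle with the same marginals and regression functions as $\pi$, exactly one maximizes $E[f]$ simultaneously for all continuous $f$ with nonnegative divided differences of order $(2,2)$.*

*Proof.* The constraints fix the integrals of $g(x)$, $g(x)y$, $g(y)$, $g(y)x$ for continuous $g$. Piecewise bilinear interpolation $\Lambda_k$ on the uniform $k\times k$ grid preserves these four classes. For a feasible $q$, define $q_k$ on the grid by $\langle q_k,f\rangle=\int\Lambda_kf\,dq$. Its marginals and regression functions do not depend on $q$.

Let $p_k$ be the distribution with these data and free support. For each $f$ in the statement,

$$
\langle p_k,f\rangle\ge\int\Lambda_kf\,dq\longrightarrow\int f\,dq.
$$

The functions defining the constraints satisfy this with equality. Hence any weak limit point of $(p_k)$ is feasible and maximal.

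Every polynomial has nonnegative $(2,2)$ differences after adding a large multiple of $x^2y^2$. So two simultaneous maximizers have the same moments and coincide. $\square$

## 4. There are no other cases.

### 4.1. One corner.

**THEOREM 4.1.** *If $A=\{\alpha\}$ and none of (M), (F), (C), (R) holds, then the Markov–Krein property fails.*

*Proof.* Write $\sigma=\sigma_\alpha$. We may assume $0<\alpha_1<n_1$, $0<\alpha_2<n_2$, and $\alpha_1\le\alpha_2$. Call the first two variables $x,y$, and put $g=\alpha_1+1$, $h=\alpha_2+1$. Let $T$ be the subgrid of shape $\alpha+e_1+e_2$ formed by the smallest points in each variable.

We first find three points $z^1,z^2,z^3\in T$ whose first two coordinates are

$$
(x_0,y_{j_1}),\qquad(x_i,y_{j_2}),\qquad(x_g,y_{j_3}),
$$

where $0<i<g$ and $j_2$ is strictly between $j_1$ and $j_3$. We require $d_T$ to have the signs $\sigma\kappa,-\sigma\kappa,\sigma\kappa$ at these points, where $\kappa=\operatorname{sign}(j_3-j_1)$.

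If $\alpha$ has a third nonzero coordinate, that variable lets us choose the signs freely. Otherwise the sign at $(x_a,y_b)$ is $(-1)^{g-a+h-b}$, and either $h\ge4$, or $g=h=3$ and $\sigma=1$.

- If $g=2$, take $i=1$. Let $(j_1,j_2,j_3)=(h-4,h-2,h)$ for $\sigma=1$, and reverse the order for $\sigma=-1$.
- If $g\ge3$, take $j_3=h$ for $\sigma=1$ and $j_3=h-1$ for $\sigma=-1$. Choose $j_3-j_1\in\{2,3\}$ with the parity of $g$, put $j_2=j_3-1$, and choose $i\in\{1,2\}$ to give the required sign.

Write $x_i=(1-t)x_0+tx_g$, and on $T$ put

$$
\rho=\sigma\kappa\big((1-t)\mathbf 1_{z^1}-\mathbf 1_{z^2}+t\mathbf 1_{z^3}\big),\qquad F=\rho/d_T\ge0.
$$

A consecutive subgrid of $T$ of shape $\alpha$ omits one value $x^*\in\{x_0,x_g\}$ and one value $y^*$. The divided difference of $F$ on it is $\langle\rho,(x-x^*)(y-y^*)\rangle$, which equals

$$
\sigma\kappa(x_i-x_0)(y_{j_3}-y_{j_2})\quad\text{or}\quad\sigma\kappa(x_g-x_i)(y_{j_2}-y_{j_1}).
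$$

Both have sign $\sigma$.

Extend $F$ to $Z$ in increasing lexicographic order. Each new point is the largest point of at most one consecutive subgrid of shape $\alpha$, so we can choose its value to give that difference the sign $\sigma$. The extension is strictly $\sigma$-convex. Adding a large multiple of $\sum_j1_{\{z_j\notin T_j\}}\in P_H$ makes it nonnegative without changing it on $T$.

The relations supported in $T$ form a space of dimension four, while $F$ is nonzero at only three points of $T$. So its zero set supports a nonzero relation. Apply Theorem 2.1. $\square$

### 4.2. Conflicts between corners.

A *conflict* is a pair $(F,\tau)$ with the following properties:

- $F=P+\sum_{\alpha\in A}c_\alpha\sigma_\alpha z^\alpha\ge0$, where $P\in P_H$ and all $c_\alpha>0$;
- $\tau$ is a relation supported in $\{F=0\}$, and $\langle\tau,z^\alpha\rangle\ne0$ for some $\alpha\in A$.

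On a subgrid of shape $\gamma$, the space $P_H$ restricts to $P_{H\cap[0,\gamma]}$, and the restricted problem has the corners $A\cap[0,\gamma]$. Call $\gamma$ *admissible* if, for each $j$, either $\gamma_j=n_j$ or $\gamma_je_j\in H$.

For a pure corner $re_j$ with sign $\sigma$, call $S\subset Z_j$ *principal* if $|S|=r$ and

$$
\omega_S(y)=\sigma\prod_{t\in S}(y-t)\ge0\quad\text{on }Z_j.
$$

If the corner is not removable, the following subscript sets give two distinct principal sets:

$$
\begin{array}{lll}
\sigma=1:&\{0,\dots,r-1\},&\{0,\dots,r\}\setminus\{r-2\};\\
\sigma=-1:&\{0,\dots,r-2,n_j\},&\{0,\dots,r-1,n_j\}\setminus\{r-3\}.
\end{array} \tag{4.1}
$$

For $r\ge3$, at least one of the two skips a grid point lying between two of its elements.

**LEMMA 4.2.** *Let the problem be reduced and $\gamma$ admissible. Suppose that the restricted problem has a conflict on every subgrid of shape $\gamma$. Then, for some feasible moment vector, the corner monomials have no common minimizer on $Z$.*

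*Proof.* For each $j$ with $\gamma_j<n_j$ we choose a set $T_j$ of size $\gamma_j+1$ and a function $g_j(z_j)\ge0$ with zero set $T_j$. If $n_je_j\in H$, any such choice has $g_j\in P_H$. Otherwise there is a corner $re_j$ with $r>\gamma_j$. Take $T_j$ inside a principal set $S$, and let $g_j$ be the interpolant on $S$ of $1_{S\setminus T_j}$ plus a large multiple of $\omega_S$. For the other $j$ take $T_j=Z_j$.

Let $(F,p-q)$ be a conflict on $T=\prod T_j$, where $p,q$ are distributions with disjoint supports. Suppose that $p^*$ is a common minimizer for their moments. Then $\langle p^*,g_j\rangle\le\langle p,g_j\rangle=0$, so $p^*$ is supported in $T$. Consequently

$$
0\le\langle p^*-p,F\rangle=\sum_{\alpha\in A\cap[0,\gamma]}c_\alpha\langle p^*-p,\sigma_\alpha z^\alpha\rangle.
$$

Every term on the right is nonpositive, so all vanish. The same holds for $q$. Hence $\langle p-q,z^\alpha\rangle=0$ for all these corners, a contradiction. $\square$

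**LEMMA 4.3.** *Let $A=\{\alpha^1,\alpha^2\}$, and let $F_i\in\sigma_{\alpha^i}z^{\alpha^i}+P_H$, $i=1,2$, vanish on a basis $U$. Suppose that $F_2\ge0$, that $F_1\ge0$ on $\{F_2=0\}$, and that $F_1$ is negative somewhere. Then there is a conflict.*

*Proof.* Let $c>0$ be the maximum of $-F_1/F_2$ on $\{F_2>0\}$, attained at $z$. Take $F=F_1+cF_2$ and $\tau=\mathbf 1_z-\sum_u\ell_u(z)\mathbf 1_u$. Then $\langle\tau,\sigma_{\alpha^2}z^{\alpha^2}\rangle=F_2(z)\ne0$. $\square$

**THEOREM 4.4.** *If a reduced problem has at least two corners and one of them is pure, then for some feasible moment vector the corner monomials have no common minimizer.*

*Proof.* Let $\alpha=re_1$ be a corner, and write $z=(y,w)$ with $y\in Z_1$. Among the other corners choose $\beta=(q,\beta')$ with $\beta'$ minimal. Then $q<r$ and $\beta'\ne0$. If $\beta=r'e_j$, put $\gamma=n_1e_1+n_je_j$; otherwise put $\gamma=(n_1,\beta')$. In both cases $\gamma$ is admissible, and $\alpha,\beta$ are the only corners below it. By Lemma 4.2 it suffices to verify the hypotheses of Lemma 4.3 on any subgrid $Z_1\times W$ of shape $\gamma$.

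*Case 1: $q=0$.* The restricted space $P_H$ is the tensor product of the polynomials of degree less than $r$ in $y$ with a space $P'$ on $W$ having the single corner $\beta'$. We claim that there are a basis $U'$ for $P'$ and a nonnegative $G\in\sigma_\beta w^{\beta'}+P'$ with zero set $U'$, such that some Lagrange function $\ell_v$ of $U'$ takes a negative value.

If $\beta$ is not pure, choose $w^*$ with $\sigma_\beta d_W(w^*)>0$. Take $U'=W\setminus\{w^*\}$ and $G=\mathbf 1_{w^*}/|d_W(w^*)|$. Since $\beta'$ involves at least two variables, $d_W$ has the same sign at another point $v$. Then $\ell_v(w^*)=-d_W(v)/d_W(w^*)<0$.

If $\beta=r'e_j$, let $U'$ be the first principal set in (4.1) and $G=\omega_{U'}$. If all $\ell_v$ were nonnegative, a point mass outside $U'$ would share its moments of order less than $r'$ with a distribution on $U'$. For $r'\ge3$ this is impossible because the variance is zero. For $r'=2$ it is impossible because $z_{j2}$ lies outside the convex hull of $U'$. This proves the claim.

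Take distinct principal sets $S,S'$ for $\alpha$, and put

$$
F_1=\omega_S(y)+\ell_v(w)\big(\omega_{S'}(y)-\omega_S(y)\big),\qquad F_2=G(w).
$$

Both vanish on the basis $(S'\times\{v\})\cup(S\times(U'\setminus\{v\}))$. The function $F_1$ is nonnegative on $Z_1\times U'$, and it is negative where $y\in S\setminus S'$ and $\ell_v(w)<0$.

*Case 2: $q\ge1$.* Let $S$ be principal for $\alpha$, and let $I$ denote interpolation on $S$. For a $q$-element set $Q\subset S$ put

$$
\pi(y)=\prod_{t\in Q}(y-t),\qquad G_\pm=\tfrac12\big(I|\pi|\pm\pi\big).
$$

Choose $w^\pm\in W$ with $\pm\sigma_\beta d_W(w^\pm)>0$. Define

$$
F_1(y,w^\pm)=G_\pm(y)/|d_W(w^\pm)|,
$$

let $F_1=0$ for all other $w$, and put $F_2=\omega_S(y)$. The coefficient of $w^{\beta'}$ in $F_1$ is $\sigma_\beta\pi(y)$, so $F_1\in\sigma_\beta z^\beta+P_H$. Also $F_1\ge0$ on $S\times W$.

The zero set $U$ of $F_1$ in $S\times W$ has $r|W|-(r-q)$ points, which is the dimension of the restricted $P_H$. Suppose $P\in P_H$ vanishes on $U$. Then $P(\cdot,w)=0$ for $w\ne w^\pm$. The two polynomials $|d_W(w^\pm)|P(\cdot,w^\pm)$ differ by a polynomial of degree less than $q$ that vanishes on $Q$. They are therefore equal, so they vanish on all of $S$ and are zero. Thus $U$ is a basis.

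It remains to make $F_1$ negative somewhere. We need $S$, $Q$, and $\bar y\in Z_1$ with

$$
I|\pi|(\bar y)<|\pi(\bar y)|. \tag{4.2}
$$

This holds if $\pi$ has one sign $\eta$ on $S\setminus Q$ and the opposite sign at $\bar y$, because then $I|\pi|=\eta\pi$. For $r=2$, take $S=\{z_{10},z_{11}\}$, $Q=\{z_{11}\}$, and $\bar y=z_{12}$.

For $r\ge3$, choose $S$ with neighboring elements $t<t'$ and a grid point $\bar y$ between them. If $q\ge2$, form $Q$ from $t,t'$ and $q-2$ further elements, taken inward from the ends of $S$ without passing $t$ or $t'$. This gives the required sign pattern.

If $q=1$, suppose that (4.2) fails at $\bar y$ for every $Q$. The piecewise linear interpolant $\psi$ of $y^2$ on $S$ is an affine function plus a nonnegative combination of the functions $|y-u|$, $u\in S$. Hence $\bar y^2=I\psi(\bar y)\ge\psi(\bar y)>\bar y^2$, a contradiction. $\square$

### 4.3. Several corners, none of them pure.

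**LEMMA 4.5.** *Suppose that no corner is pure, and let $\gamma$ be minimal such that $[0,\gamma]$ contains at least two corners. Then every subgrid $T$ of shape $\gamma$ has a conflict, unless the corners below $\gamma$ are $e_i+e_j$, $e_j+e_l$, $e_i+e_l$ and their signs have product $-1$.*

*Proof.* Restrict the problem to $T$ and discard the variables with $\gamma_j=0$. Let the corners be $\alpha^1,\dots,\alpha^k$, with signs $\sigma_i$, and put $\delta^i=\gamma-\alpha^i\ne0$. By the minimality of $\gamma$, the supports $V_i$ of the $\delta^i$ are pairwise disjoint. Let $V_0$ be the set of remaining variables. Write $T=W_0\times\dots\times W_k$ accordingly, and put $\varepsilon_i=\operatorname{sign}d_{W_i}$. Then $\operatorname{sign}d_T=\prod_i\varepsilon_i$.

We first reformulate the task by a form of Gale duality (see [7]). Let $H^*=\bigcup_i[0,\delta^i]$. For $\kappa\in H^*$ and $\nu\in H\cup A$, (2.1) shows that $[T;z^{\kappa+\nu}]$ is $1$ if $(\kappa,\nu)=(\delta^i,\alpha^i)$ for some $i$, and is $0$ otherwise. Since $|H^*|=|T|-|H|$, the relations are exactly the functions $\varphi d_T$ with $\varphi\in P_{H^*}$. Furthermore:

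- $\langle\varphi d_T,z^{\alpha^i}\rangle$ is the coefficient of $z^{\delta^i}$ in $\varphi$.
- $F\in\sum_ic_i\sigma_iz^{\alpha^i}+P_H$ if and only if $\rho=Fd_T$ has the moment $c_i\sigma_i$ at each $\delta^i$ and moment zero at all other exponents in $H^*$.

Call a signed measure $m_i$ on $W_i$ *leading* if it annihilates $z^\kappa$ for $\kappa\in[0,\delta^i]\setminus\{\delta^i\}$, if $\sigma_i\langle m_i,z^{\delta^i}\rangle>0$, and if every function on its support $S_i$ has an interpolant in $P_{[0,\delta^i]}$. Leading measures have total mass zero. Positive multiples of $\sigma_id_S$, where $S$ has shape $\delta^i$, are leading.

It suffices to construct $\rho$ on $T$ with three properties.

1. $\rho\,d_T\ge0$.
2. For each $i\ge1$, the marginal $m_i$ of $\rho$ on $W_i$ is leading.
3. For some $B_i\subset S_i$ with $m_1(B_1)\ne0$, the projection of the support of $\rho$ to $W_1\times W_2$ lies in
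$$
D=(B_1\times B_2)\cup\big((S_1\setminus B_1)\times(S_2\setminus B_2)\big).
$$

Indeed, let $\varphi_i$ interpolate $1_{B_i}$ on $S_i$. Then $\varphi=\varphi_1-\varphi_2$ vanishes on the support of $\rho$, and its coefficient of $z^{\delta^1}$ is $m_1(B_1)/\langle m_1,z^{\delta^1}\rangle\ne0$. So $(\rho/d_T,\varphi d_T)$ is a conflict.

*Case 1: $k\ge3$ or $V_0\ne\emptyset$.* Choose leading $m_1,m_2$ and points $a_i\in S_i$ at which they have the same sign. Scale them so that $m_1(a_1)=m_2(a_2)=c\in\{1,-1\}$, and let $B_i=\{a_i\}$. The measure

$$
c\mathbf 1_{(a_1,a_2)}-c\,(m_1-c\mathbf 1_{a_1})\otimes(m_2-c\mathbf 1_{a_2})
$$

has support $D$ and marginals $m_1,m_2$. There is at least one further variable, so each atom can be lifted to a point of $T$ at which $d_T$ has its sign. It remains to correct the marginals on $W_i$ for $i\ge3$. They have total mass zero.

Fix such an $i$. Suppose that $\prod_{l\ne i}\varepsilon_l$ takes both signs, at points $v^+$ and $v^-$ of $\prod_{l\ne i}W_l$ lying over $D$. Given any $\nu$ of total mass zero on $W_i$, add

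$$
\mathbf 1_{v^+}\otimes(\nu+Nd_{W_i})-\mathbf 1_{v^-}\otimes Nd_{W_i}
$$

with $N$ large. This preserves properties 1 and 3, adds $\nu$ to the $i$th marginal, and changes no other marginal. Such points $v^\pm$ always exist if $V_0\ne\emptyset$ or $k\ge4$.

Now let $k=3$ and $V_0=\emptyset$. If some $W_i$, say $W_1$, has at least three points, we can make $\varepsilon_1\varepsilon_2$ take both signs on $D$. Start with consecutive $S_1,S_2$. If $|S_1|\ge3$, choose $a_1$ so that $\varepsilon_1$ takes both signs on $S_1\setminus\{a_1\}$. If $|S_1|=2$, then $V_1$ is a single variable; replace $S_1$ by the first and third points of $W_1$. Then $\varepsilon_1$ is constant on $S_1$, while $\varepsilon_2$ is not constant on $S_2$.

Finally, if all $|W_i|=2$, the corners form the triangle in the statement, and $\varepsilon_1\varepsilon_2=\sigma_1\sigma_2$ on $D$. Adding $N\sigma_1\sigma_2\mathbf 1_{(a_1,a_2)}\otimes d_{W_3}$ with $N$ large makes the third marginal leading, provided $\sigma_1\sigma_2\sigma_3=1$.

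In the remaining cases $k=2$ and $V_0=\emptyset$. Call $V_i$ *slack* if $\delta^i_j<\gamma_j$ for some $j\in V_i$.

*Case 2: neither group is slack.* The corners have supports $V_2$ and $V_1$, so each group has at least two variables. Take for $m_i$ a positive multiple of $\sigma_id_{W_i}$. It takes each sign at least twice. With $\eta=\sigma_1\sigma_2$ and suitable scaling,

$$
\eta m_i=\mathbf 1_{a_i}+u_ip_i-(1+u_i)q_i,\qquad u_i>0,
$$

where $\mathbf 1_{a_i},p_i,q_i$ are distributions with disjoint supports. Define

$$
\eta\rho=\mathbf 1_{(a_1,a_2)}+(1+u_1+u_2)\,p_1\otimes p_2-(1+u_1)\,q_1\otimes p_2-(1+u_2)\,p_1\otimes q_2.
$$

The marginals of $\rho$ are $m_1,m_2$. Its sign on its support is $\eta\operatorname{sign}(m_1)\operatorname{sign}(m_2)=\varepsilon_1\varepsilon_2$. Property 3 holds with $B_i=\{a_i\}$.

*Case 3: a group, say $V_2$, is slack.* Take $m_1=\sigma_1d_{S_1}$ with $S_1$ consecutive in $W_1$. Then $\operatorname{sign}m_1=\eta\varepsilon_1$ on $S_1$ for a constant $\eta=\pm1$.

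Choose $j\in V_2$ with $b:=\delta^2_j<\gamma_j$, and let $y_0<y_1<\cdots$ be the points of $T_j$. Let $S'$ be a consecutive subgrid in the other variables of $V_2$, with shape given by $\delta^2$. (If there are none, $S'$ is one point of weight $1$.) Fix $w^*\in S'$ and put

$$
Y(w^*)=\{y_0,y_2,\dots,y_{b+1}\},\qquad Y(w)=\{y_0,\dots,y_b\}\quad(w\ne w^*),
$$

$$
m_2=\sigma_2\sum_{w\in S'}d_{S'}(w)\,d_{Y(w)}\otimes\mathbf 1_w.
$$

This measure is leading: apply (2.1), and interpolate, first along the lines and then over $S'$.

Let $\theta=\sum\varepsilon_2|m_2|$. On a line with $w\ne w^*$ the summands are proportional to $d_{Y(w)}$, so they add up to zero. On the line $w^*$ the same holds except that the sign at $y_0$ is reversed. Hence $\theta\ne0$, and its sign is a fixed multiple of $\varepsilon_2(y_0,w^*)$.

We can arrange $\eta\theta>0$. If $|V_2|\ge2$, choose $w^*$ suitably. If $V_2=\{j\}$, then $V_1$ is slack because $\alpha^1$ is not pure, and shifting $S_1$ by one step reverses $\eta$.

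Put $B_1=\{m_1>0\}$ and $B_2=\{\operatorname{sign}m_2=\eta\varepsilon_2\}$. Then $m_2(B_2)=\eta\theta/2>0$. Let $p$ and $q$ be the positive and negative parts of $m_1$, normalized to be distributions, and define

$$
\rho=p\otimes m_2|_{B_2}+q\otimes m_2|_{S_2\setminus B_2}.
$$

Its marginals are $(\eta\theta/2)(p-q)$ and $m_2$, both leading. Its sign on its support is $\varepsilon_1\varepsilon_2$, and property 3 holds. $\square$

**THEOREM 4.6.** *Suppose that $|A|\ge2$, no corner is pure, and the corner monomials have a common minimizer for every feasible moment vector. Then (F) holds.*

*Proof.* Every shape is admissible. By Lemmas 4.2 and 4.5, every box $[0,\gamma]$ containing two corners contains a triangle of corners $e_i+e_j$, $e_j+e_l$, $e_i+e_l$ with sign product $-1$.

Given $\alpha\in A$, choose $\beta\ne\alpha$ with $\gamma=\alpha\vee\beta$ minimal, and take a triangle below $\gamma$. If $\alpha$ is not one of its corners, at most one of $\alpha_i,\alpha_j,\alpha_l$ is nonzero; say $\alpha_l=0$. Then $\alpha\vee(e_i+e_j)\le\gamma-e_l$, contradicting minimality. Thus the corners are the edges of a graph.

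Two adjacent edges lie in a triangle. The four endpoints of two disjoint edges span a triangle, so a third edge joins them. The edges therefore form a complete graph on a set $J$. The signs $-\sigma$ have product $1$ around every triangle. Fix $i_0\in J$ and put $\eta_{i_0}=1$ and $\eta_j=-\sigma_{e_{i_0}+e_j}$ for $j\ne i_0$. This gives (F). $\square$

*Proof of Theorem 2.3.* Sufficiency is Theorem 3.3. Necessity for one corner is Theorem 4.1. Necessity for several corners, and the last assertion, follow from Theorems 4.4 and 4.6. $\square$

**COROLLARY 4.7.** *Let $s\ge2$ and $2\le m\le m_j\le n_j$, and let $H$ be (1.2) or (1.3). Prescribe any sign $\sigma_\nu$ for every order $\nu\in[0,n]$. Then there are two functions whose divided differences all have the prescribed strict signs and whose sets of dual feasible bases differ.*

*Proof.* The problem is reduced and has the corners $me_1+e_2$ and $e_1+me_2$. By Theorem 2.3, the corner monomials have no common minimizer for some feasible moment vector.

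By (2.1), $g=\sum_\nu\sigma_\nu N^{-(\nu_1+\dots+\nu_s)}z^\nu$ has all the prescribed strict signs if $N$ is large. The partial sum $g_H$ over $\nu\in H$ has them at the orders in $H$. For each corner $\alpha$ and each $\epsilon>0$, the function $\sigma_\alpha z^\alpha+\epsilon g+N'g_H$ therefore has all the prescribed signs when $N'$ is large.

If all these functions had the same dual feasible bases, one feasible distribution would minimize all of them. Since $g_H\in P_H$, letting $\epsilon\to0$ would give a common minimizer of the corner monomials. $\square$

## 5. Numerical examples.

*Example 5.1.* Let $X$ and $Y$ count the events that occur in two groups of three. Suppose that both are uniform on $\{0,1,2,3\}$ and that

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $E[Y\mid X=k]$ | $4/3$ | $2$ | $1$ | $5/3$ |
| $E[X\mid Y=k]$ | $5/3$ | $1$ | $2$ | $4/3$ |

Write $k_{ij}=12K^*(i,j)$. The data give $k_{00}=27$, $k_{01}=14$, $k_{02}=4$, $k_{10}=13$, and $k_{20}=5$. The fixed point equations of (3.2) are

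$$
2k_{11}=\min\{11+k_{21},\,13+k_{12}\},\qquad 2k_{21}=\min\{k_{11},\,5+k_{22}\},
$$

$$
2k_{12}=\min\{4+k_{22},\,k_{11}-3\},\qquad 2k_{22}=\min\{k_{12},\,k_{21}\}.
$$

Their solution is $(k_{11},k_{21},k_{12},k_{22})=(7,3,2,1)$. The extremal distribution has mass $1/12$ at each vertex of the following floorplan.

```
y=3   o---o-------o
      |   |       |
y=2   |   o---o---o
      |   |   |   |
y=1   o---o---o   |
      |       |   |
y=0   o-------o---o
```

The indicator of $(0,0)$ has nonnegative differences of order $(2,2)$. Hence the union of the six events has probability at least $11/12$, and this bound is sharp. The marginals alone give $3/4$. The same distribution gives the sharp upper bounds $7/12$ for $P(X\ge1,Y\ge1)$ and $1/12$ for the intersection of all six events.

*Example 5.2.* Let $Z=\{0,1,2\}^2$, and let the moments of total order at most two be given. The distributions

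$$
p=\tfrac16\big(\mathbf 1_{(0,0)}+2\cdot\mathbf 1_{(1,1)}+\mathbf 1_{(2,1)}+2\cdot\mathbf 1_{(0,2)}\big),\qquad
q=\tfrac16\big(\mathbf 1_{(2,0)}+3\cdot\mathbf 1_{(0,1)}+2\cdot\mathbf 1_{(1,2)}\big)
$$

share these moments. The pair $(E[X^2Y],E[XY^2])$ equals $(1,2/3)$ under $p$ and $(2/3,4/3)$ under $q$.

The polynomial $F=x(y-1)(2x+y-4)$ is nonnegative on $Z$ and vanishes on both supports, so $(F,p-q)$ is a conflict. It shows that every feasible distribution satisfies

$$
2E[X^2Y]+E[XY^2]\ge8/3.
$$

Each of the two corner moments can be as small as $2/3$, but they cannot both be that small.
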